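# Query Learning in Lattices With and Without Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias and Balcázar learn a meet-closed subset of a lattice of height $h$, given by $m$ implications, with $O(hm^2)$ membership and equivalence queries. We determine how far deterministic learners can improve this bound in the worst lattice. If the target is also closed under join, then $3hm+1$ queries suffice and $(h-1)m$ are necessary. If it is only closed under meet, and hypotheses have at most $m$ implications, then for $h\ge3$ the optimum is $(h-1)\binom m2+O(hm)$, so their algorithm has the best possible leading constant. With hypotheses of any size, this optimum becomes $\Theta(hm\log m)$ for $h\ge4$ and $m\ge2$. We also give the exact worst-case certificate size of both classes as a function of $m$.

## 1 Introduction

The algorithm of Angluin, Frazier, and Pitt [1] for Horn formulas is one of the basic results on learning with membership and equivalence queries. Arias and Balcázar [2] showed that it needs very little from propositional logic. Their version, AFP-L, works in any finite lattice of height $h$. It identifies a meet-closed set described by $m$ implications with $O(hm^2)$ queries, and its hypotheses never have more than $m$ implications. They also construct certificates, in the sense of [10], of size $\binom{m+2}2$.

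The distance between these upper bounds and the known lower bounds is raised as a problem in [2]. The lower bounds cited there concern certificates in the Boolean cube [4]: they match the certificate construction for $m<h$, and are of order $hm$ for $m>h$. Later work described the output of the Horn algorithm [3] and used its negative examples to bound formula size [9]. Query algorithms in general lattices are also known for monotone functions and their combinations [6], with bounds that depend on the number of lower covers of an element.

The lattice formulation suggests a second question. The targets of [2] are called sublattices, but only closure under meet is assumed. A sublattice in the algebraic sense is closed under join as well. In the cube this leaves only unit clauses and implications between single variables, which are easy to learn. In a general lattice the number of candidate premises is not bounded in terms of $h$ and $m$, and it is not clear that joins should help.

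We answer both questions for deterministic learners, in the worst case over finite lattices of height at most $h$. First, we give an algorithm for sublattices that saves a factor of order $m$, and show that no further saving is possible beyond a constant. Second, we prove that for meet-closed targets AFP-L is optimal up to an additive $O(hm)$, among learners whose hypotheses have at most $m$ implications. Third, we find the complexity when that restriction is lifted. For $h\ge4$ and $m\ge2$, the optimal numbers of queries are as follows.

| Target closed under | Hypotheses with at most $m$ implications | Hypotheses of any size |
|---|---|---|
| meet | $(h-1)\binom m2+O(hm)$ | $\Theta(hm\log m)$ |
| meet and join | $\Theta(hm)$ | $\Theta(hm)$ |

Finally, we show that certificates behave in the same way. Their worst-case size over all finite lattices is exactly $\binom{m+2}2$ for the first class and exactly $2m+1$ for the second. Our lower bounds use lattices other than the cube, so they do not settle the corresponding questions for Horn formulas.

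## 2 Preliminaries

Let $\mathcal L$ be a finite lattice with top $\top$ and bottom $\bot$. Its *height* is the largest number of strict steps in a chain. We call $u$ a *lower cover* of $x$ if $u<x$ and nothing lies strictly between them.

An element $x$ *respects* a comparable pair $(\alpha,\beta)$, with $\alpha\le\beta$, if $\alpha\le x$ implies $\beta\le x$. Otherwise it *violates* the pair. A *subbasis* is a set of comparable pairs, and it defines the set of elements that respect all of them. The sets so defined are exactly the meet-closed sets containing $\top$ [2, Proposition 1]. We call them *closure systems*, and reserve the word *sublattice* for closure systems that are closed under binary joins. In both cases the *cost* is the least size of a subbasis.

Elements of the target are *positive* and the others are *negative*. A membership query asks for the label of an element. An equivalence query presents a subbasis, and is either accepted or answered with an element on which the hypothesis is wrong. Learners are deterministic, know $\mathcal L$, and finish when a hypothesis is accepted. Our lower bounds hold even if they know the bound $m$ on the cost.

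Say that $z$ *separates* $x$ and $x'$ if $x\wedge x'\le z$, and either $z\le x$ or $z\le x'$. The next fact is a symmetric form of [2, Lemma 3].

**Lemma 1.** *If there are $t$ negative elements, every two of which are separated by a positive element, then the target has cost at least $t$.*

*Proof.* Each of them violates some pair of a given subbasis. Suppose that $x$ and $x'$ both violate $(\alpha,\beta)$, and that the positive element $z$ separates them. Then $\alpha\le x\wedge x'\le z$, so $\beta\le z$. Hence $\beta\le x$ or $\beta\le x'$, a contradiction. □

We recall how AFP-L works. It keeps a set $P$ of positive elements, containing $\top$, and a list $x_1,\dots,x_t$ of negative ones. Its hypothesis $H$ is defined by the pairs $(x_i,b_i)$, where

$$b_i=\bigwedge\{p\in P\mid x_i\le p\}. \tag{1}$$

A positive counterexample is added to $P$. For a negative counterexample $y$, the algorithm scans the list for the first $i$ such that $x_i\not\le y$ and $x_i\wedge y$ is negative. It replaces $x_i$ by $x_i\wedge y$, or appends $y$ if there is no such $i$. By [2, Lemma 2], at every equivalence query,

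$$\text{for all } i<j \text{ there is a positive } z \text{ with } x_i\wedge x_j\le z\le x_j. \tag{2}$$

## 3 The Algorithm for Sublattices

In this section and the next, the target is a sublattice. We adjoin an element $0$ below $\bot$ and regard it as positive. The positive elements remain closed under both operations, and $0$ will never be queried.

The expensive part of AFP-L is the scan, which spends up to $m$ queries on one counterexample. The following observation lets us scan without any queries.

**Lemma 2.** *If $x$ is negative and $u$ is a positive lower cover of $x$, then every positive $z\le x$ satisfies $z\le u$.*

*Proof.* The element $u\vee z$ lies between $u$ and $x$. It is positive, so it is not $x$. □

We keep $P$, the list, and the hypothesis $H$ as in AFP-L, with each $b_i$ always given by (1). In addition, each position of the list is either *open* or *settled*. A settled position $i$ carries a lower cover $u_i\in P$ of $x_i$.

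To settle a position, we try a lower cover of its entry. If that cover is negative, we handle it like a negative counterexample. It may then lower an entry other than the one we were working on, but it always lowers some entry, and this pays for the query.

```
Algorithm SUB:
  P = {0, ⊤};  t = 0
  repeat:
    if some position is open:
      let k be the open position with the least entry x_k
      c = the join of 0 and all b_j such that x_j < x_k
      choose a lower cover w of x_k with c ≤ w
      if w = 0 or MQ(w) = "yes":
        add w to P;  u_k = w;  mark k settled
      else: PLACE(w, k)
    else:
      ask EQ(H); stop if accepted, else get a counterexample y
      if y ∉ H: add y to P
      else: PLACE(y, t + 1)

PLACE(w, k):
  while some settled j ≠ k has x_j ≰ w and w ∧ x_j ≰ u_j:
    w = w ∧ x_j;  k = j
  x_k = w;  mark k open;  t = max(t, k)
```

## 4 The Correctness Proof

We first show that the choices in SUB can be made and that its list stays short. Then we count the queries.

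### 4.1 Invariant

Call an element *known* if it is a meet of members of $P$. Known elements are positive, and they stay known because $P$ only grows.

**Lemma 3.** *Every round of SUB is well defined and terminates. At the start of each round:*

*(a) all entries are negative, and every two are separated by a known element;*

*(b) the entries in open positions form a chain.*

*Proof.* Both properties hold for the empty list. Assume them at the start of a round.

Suppose that $x_j\le x_i$ with $i\ne j$. Their known separator $z$ satisfies $x_j\le z$. It cannot satisfy $z\le x_j$, because $x_j$ is negative. So $z\le x_i$, and (1) gives $b_j\le z$. Thus

$$x_j\le x_i \text{ and } i\ne j\quad\Longrightarrow\quad b_j\le x_i. \tag{3}$$

It follows that the entries are distinct, and that each $x_i$ respects all pairs of $H$ other than its own.

If some position is open, the least open entry $x_k$ exists by (b). The element $c$ is positive, and $c\le x_k$ by (3). Hence $c<x_k$, and the cover $w$ exists. Moreover, $w$ respects every pair of $H$: if $x_j\le w$, then $x_j<x_k$, so $b_j\le c\le w$.

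A round that does not call PLACE preserves (a) and (b). At either call of PLACE, the following holds:

$$w \text{ is negative, belongs to } H, \text{ and lies below every open entry.} \tag{4}$$

Consider an iteration of the loop, which replaces $w$ by $w'=w\wedge x_j$. We have $w'<x_j$ and $w'\not\le u_j$, so $w'$ is negative by Lemma 2. It respects the $j$-th pair of $H$ because $x_j\not\le w'$. It respects the other pairs because both $w$ and $x_j$ do. So (4) is preserved, and after each iteration

$$k \text{ is settled},\qquad w<x_k,\qquad w\not\le u_k. \tag{5}$$

Every iteration after the first strictly lowers $w$. Otherwise we would have distinct settled positions $j,k$ with $w\le x_j\wedge x_k$, $w\not\le u_j$, and $w\not\le u_k$. But the separator of $x_j$ and $x_k$ is above $w$, and by Lemma 2 it is below $u_j$ or $u_k$. Therefore the loop terminates.

Let $w$ and $k$ have their final values. Property (b) for the new list follows from (4). For (a), we must separate $w$ from each $x_j$ with $j\ne k$.

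If $j$ is settled, the exit condition leaves two cases. When $x_j\le w$, we have $x_j\le b_j\le w$ because $w\in H$, so $b_j$ is a separator. Otherwise $w\wedge x_j\le u_j\le x_j$, so $u_j$ is a separator.

If $j$ is open, the call came from the first branch of SUB. So position $k$ already exists and $w<x_k$. Let $z$ be the known separator of $x_j$ and the old $x_k$. By (4), $w\le x_j\wedge x_k\le z$. We claim that $z\not\le x_k$:

- If the loop was not entered, then $x_k<x_j$, and $z\le x_k$ would force $z=x_k$, which is negative.
- If the loop was entered, then $z\le x_k$ would give $w\le z\le u_k$ by Lemma 2, contrary to (5).

Hence $z\le x_j$, and $z$ separates $w$ and $x_j$. □

### 4.2 Final Analysis

**Theorem 1.** *In a lattice of height $h$, SUB learns any sublattice of cost $m$ with at most $3hm+1$ queries. Its hypotheses have at most $m$ pairs.*

*Proof.* Lemmas 1 and 3 give $t\le m$. Each call of PLACE creates an entry or strictly lowers one. Entries lie in $\mathcal L\setminus\{\top\}$, so each position takes at most $h$ values, and there are at most $hm$ calls. Apart from the accepted query, there are three kinds of queries.

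- A negative membership answer or a negative counterexample causes a call of PLACE. There are at most $hm$ of these in total.
- A positive membership answer settles an open position. Each call of PLACE opens at most one position, so there are at most $hm$ such answers.
- A positive counterexample violates some $(x_i,b_i)$, and adding it to $P$ strictly lowers $b_i$. No $b_i$ ever rises, since $P$ grows and $x_i$ descends. So there are at most $hm$ positive counterexamples. □

The algorithm runs in polynomial time if, besides comparisons, meets, and joins, we can compute a lower cover of $x$ above a given $c<x$.

If time is not a concern, the hypotheses can themselves be required to be sublattices. When $a,a'\in H$ but $a\vee a'\notin H$, query $a$ and $a'$ instead of $H$. Either one of them is a negative counterexample, or their join is a positive one. At most $2hm$ counterexamples are needed, so this version asks at most $5hm+1$ queries.

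## 5 Lower Bounds

### 5.1 Sublattices

**Theorem 2.** *For all $h\ge2$ and $m\ge1$, there is a lattice of height $h$ in which learning sublattices of cost at most $m$ takes more than $(h-1)m$ queries. This holds even if arbitrary subsets are allowed as hypotheses.*

*Proof.* Take $m$ Boolean cubes of dimension $h-1$, identify their tops, and add a common bottom $\bot$. There are $(h-1)m$ coatoms, that is, lower covers of $\top$. For a set $Y$ of coatoms, let $S_Y$ consist of $\bot$ and all $x$ such that every coatom above $x$ belongs to $Y$.

In the $i$-th cube, $S_Y$ consists of the elements above some $\beta_i$. So $S_Y$ is defined by the $m$ pairs $(\alpha_i,\beta_i)$, where $\alpha_i$ is the least element of that cube. It is a sublattice, because elements of different cubes have join $\top$.

The adversary decides $Y$ one coatom at a time. On a membership query $x\ne\bot$ with an undecided coatom above it, it excludes that coatom and answers no. All other membership answers are already determined. On an equivalence query, it labels an undecided coatom contrary to the hypothesis and returns it. Each query decides at most one coatom, so none of the first $(h-1)m$ queries is accepted. □

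### 5.2 The Adversary for Closure Systems

Fix $h\ge3$ and $m\ge2$. Put $r=h-1$ and take a set $X$ of $rm$ points. Our lattice consists of $X$ and its subsets of size at most $r$, ordered by *reverse* inclusion. Its top is $\emptyset$ and its height is $h$.

For each partition $\pi$ of $X$ into $m$ blocks of size $r$, let $S_\pi$ be defined by the pairs $(B,\emptyset)$ with $B\in\pi$. Its negative elements are exactly the nonempty subsets of blocks.

The adversary denies that a set lies within a block for as long as it can. This is a usual strategy in lower bounds for learning partitions, see [12]; here it must also handle equivalence queries.

The adversary keeps a family $R$ of sets declared positive, initially empty. A partition $\pi$ is *alive* if $R\subseteq S_\pi$. A set is *forced* if it is negative for every alive partition. In particular, singletons are forced.

A membership query on a forced set is answered no. Any other queried set is declared positive and added to $R$. For an equivalence query $H$, the first applicable rule is used:

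1. If $H$ contains a singleton, return it as a negative counterexample.
2. If some set outside $H$ is not forced, return it as a positive counterexample and add it to $R$.
3. Stop the game.

Some partition is always alive, and every alive partition agrees with all the answers. No hypothesis is accepted, so a correct learner must reach rule 3. It has then asked at least $|R|$ queries. The next two lemmas refer to that moment. Call a point *tied* if it belongs to a forced set with at least two points, and let $T$ be the number of tied points.

**Lemma 4.** *If the last hypothesis has at most $p$ pairs, then $T\ge r(rm-p)/(r-1)$.*

*Proof.* Since rule 1 does not apply, each singleton $\{a\}$ violates some pair $(\alpha,\beta)$ of $H$. Then $a\in\alpha$ and $\alpha\ne\beta$, so $\alpha$ violates the pair too. Since rule 2 does not apply, $\alpha$ is forced.

Thus $X$ is covered by at most $p$ forced sets, each of size at most $r$. Each of the $s=rm-T$ untied points uses one of these sets on its own. Hence $rm\le s+(p-s)r$, which rearranges to the claim. □

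The second lemma is an exchange argument. For $r=2$ it is essentially the argument behind Hetyei's bound for graphs with a unique perfect matching, see [13].

**Lemma 5.** $|R|\ge(m-1)T/2$.

*Proof.* Fix an alive partition $\pi$, and let $\tau(B)$ count the tied points of a block $B$. For distinct blocks $B,B'$, let $R(B,B')$ consist of the members of $R$ that lie in $B\cup B'$ and meet both blocks. We claim that $|R(B,B')|\ge\tau(B)$.

Say that $A\in R(B,B')$ *marks* $a\in B$ if $A\cap B=\{a\}$, and likewise for points of $B'$. Each $A$ marks at most one point in each block. If $|R(B,B')|<\tau(B)\le r$, there are an unmarked tied point $a\in B$ and an unmarked point $a'\in B'$. Exchange them to obtain a partition $\pi'$.

Suppose that some $A\in R$ is negative for $\pi'$. As it is positive for $\pi$, it lies in one of the two new blocks and meets both $B$ and $B'$. If $A\subseteq(B\setminus\{a\})\cup\{a'\}$, then it marks $a'$. In the other case it marks $a$. Both are impossible, so $\pi'$ is alive.

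However, $a$ belongs to a forced set with at least two points. This set lies in $B$, so $\pi'$ splits it between two blocks. It is then positive for an alive partition, a contradiction. This proves the claim.

By symmetry, $|R(B,B')|\ge(\tau(B)+\tau(B'))/2$. These families are disjoint for different unordered pairs of blocks. Each block occurs in $m-1$ pairs, and summing gives the result. □

### 5.3 Optimality of AFP-L

**Theorem 3.** *Let $h\ge3$, $m\ge2$, and $1\le\rho\le h-1$. There is a lattice of height $h$ in which learning closure systems of cost at most $m$, with hypotheses of at most $\rho m$ pairs, takes at least*

$$\frac{h-1-\rho}{h-2}\,(h-1)\binom m2$$

*queries. For $\rho=1$ this is $(h-1)\binom m2$. In every lattice of height at most $h$, AFP-L asks at most $(h-1)\binom m2+3hm+1$ queries.*

*Proof.* The lower bound follows from Lemmas 4 and 5 with $p=\rho m$.

For the upper bound, we count the queries of AFP-L more closely than in [2]. By (2) and Lemma 1, its list has at most $m$ entries, and they are distinct. So at most one position ever reaches $\bot$. That position takes at most $h$ values, and the others take at most $h-1$. Each value in position $i$ costs at most $i$ membership queries, for a total of at most

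$$(h-1)\binom{m+1}2+m=(h-1)\binom m2+hm.$$

As in Theorem 1, there are at most $hm$ counterexamples of each sign, and one accepted query. □

Thus the leading constant of AFP-L is optimal at every height $h\ge3$ as $m$ grows. When $h$ grows too, it remains optimal among learners whose hypotheses have $o(hm)$ pairs.

## 6 Hypotheses of Unbounded Cost

Some restriction on hypotheses is needed in Theorem 3. We now show that, without one, the gap between closure systems and sublattices shrinks to a factor of order $\log m$.

### 6.1 The Upper Bound

We take a weighted majority [11] over guesses of the pair responsible for each error. The device of splitting a voter according to its guesses is that of Auer and Long [5].

**Lemma 6.** *Given $m$, closure systems of cost at most $m$ in a lattice of height $h$ can be learned with at most $10hm\log_2(2m)+1$ queries, using subbases of unrestricted size.*

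*Proof.* A *voter* is a list $(x_1,b_1),\dots,(x_m,b_m)$ of pairs of elements, not necessarily comparable. It accepts $y$ if $x_i\le y$ implies $b_i\le y$ for every $i$. We start with one voter, of weight 1, whose entries all equal $\top$.

Let $M$ be the set of elements accepted by at least half of the total weight. It contains $\top$. If $M$ is closed under meet, we ask an equivalence query on it. Otherwise we query two elements of $M$ whose meet is outside $M$; then $M$ is wrong on one of them or on their meet. Unless we finish, at most two queries give a labeled element $y$ on which $M$ is wrong.

Each voter that is wrong on $y$ is replaced by $m$ children, each with $1/(2m)$ of its weight. The $i$-th child replaces $x_i$ by $x_i\wedge y$ if $y$ is negative, and $b_i$ by $b_i\wedge y$ if $y$ is positive. This multiplies the total weight by at most $3/4$.

Fix a subbasis $(\alpha_i,\beta_i)_{i\le m}$ of the target, padded with $(\top,\top)$ if necessary. Call a voter *faithful* if $\alpha_i\le x_i$ and $\beta_i\le b_i$ for all $i$. The initial voter is faithful. Suppose that a faithful voter is wrong on $y$.

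- If $y$ is negative, it violates some $(\alpha_i,\beta_i)$. Then $b_i\not\le y$. Since the voter accepts $y$, we get $x_i\not\le y$, so $\alpha_i\le x_i\wedge y<x_i$.
- If $y$ is positive, then $x_i\le y$ and $b_i\not\le y$ for some $i$. Hence $\alpha_i\le y$, so $\beta_i\le y$, and $\beta_i\le b_i\wedge y<b_i$.

In either case some child is faithful and has a strictly lower entry. This can happen at most $2hm$ times in succession, so there is always a voter of weight at least $(2m)^{-2hm}$. After $E$ errors we have $(3/4)^E\ge(2m)^{-2hm}$, and therefore $E\le5hm\log_2(2m)$. □

### 6.2 The Matching Construction

We use the following theorem of Maass and Turán [14]: learning a class of VC dimension $D$ takes at least $D/7$ membership and equivalence queries, even with arbitrary hypotheses. The next lemma adapts the constructions of Eisenstat and Angluin [8] and Eisenstat [7] for the VC dimension of unions. We include a proof because we need to control height.

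**Lemma 7.** *For all large $m$, there are a set $Z$ of $\Omega(m\log m)$ points and an intersection-closed family $\mathcal F$ of its subsets, containing $\emptyset$, such that chains in $\mathcal F$ have at most three steps and every subset of $Z$ is a union of at most $m$ members of $\mathcal F$.*

*Proof.* Let $\ell$ be the largest integer with $9\cdot2^{5\ell}/\ell\le m$, and let $|Z|=N=2^{5\ell}$. Then $N=\Omega(m\log m)$. For each $j=1,\dots,\ell$, draw $4^\ell N$ uniformly random subsets of size $k_j=\lfloor\ell/j\rfloor$, all independently.

A fixed set $Y$ with $|Y|\ge2^{-j}N$ contains a given draw of size $k_j$ with probability at least $2^{-(j+1)k_j}\ge4^{-\ell}$. So the probability that, for some $j$, some such $Y$ contains none of these draws is at most $\ell2^Ne^{-N}$.

Two given draws share three points with probability at most $\ell^6/N^3$. There are $\ell2^{7\ell}$ draws, so the probability that some two do is at most $\ell^82^{-\ell}$. For large $m$ we can therefore fix an outcome in which neither event occurs.

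Let $\mathcal F$ consist of the draws and all sets of size at most two. Distinct members share at most two points. Hence $\mathcal F$ is closed under intersection, and its chains have at most three steps.

Given a subset of $Z$, we remove members of $\mathcal F$ from it in stages $j=1,\dots,\ell$. In stage $j$, we remove draws of size $k_j\ge\ell/(2j)$ contained in the remainder, as long as at least $2^{-j}N$ points remain. The stage starts with at most $2^{1-j}N$ points, so it uses at most $4j2^{-j}N/\ell$ sets. All stages together use at most $8N/\ell$ sets. Fewer than $2^{-\ell}N\le N/\ell$ points are left, and we remove them as singletons. The total is at most $9N/\ell\le m$. □

**Theorem 4.** *For $h\ge4$ and $m\ge2$, the optimal number of queries for learning closure systems of cost at most $m$ with unrestricted subbases, in the worst lattice of height at most $h$, is $\Theta(hm\log m)$.*

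*Proof.* The upper bound is Lemma 6. For bounded $m$, the lower bound follows from Theorem 2.

For large $m$, take $d=\lfloor(h-1)/3\rfloor\ge h/6$ disjoint copies of $Z$. Consider the sets whose trace on each copy belongs to $\mathcal F$, together with the whole ground set. This family is closed under intersection. Under reverse inclusion it is a lattice of height at most $3d+1\le h$.

By Lemma 7, every set $Y$ of points is a union $U_1\cup\dots\cup U_m$ of members of this lattice. The subbasis $\{(U_i,\emptyset)\}_{i\le m}$ rejects a singleton $\{a\}$ exactly when $a\in Y$. So the $d|Z|=\Omega(hm\log m)$ singletons are shattered, and the theorem of Maass and Turán applies. □

## 7 Certificates

Let $\mathcal C$ be a class of subsets of $\mathcal L$, and let $f\subseteq\mathcal L$ lie outside $\mathcal C$. A *certificate* for $f$ is a set on which no member of $\mathcal C$ agrees with $f$. The *certificate size* of $\mathcal C$ is the least $q$ such that every such $f$ has a certificate of size at most $q$.

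For both of our classes, three elements suffice if $f$ omits $\top$ or fails a required closure property. For lower bounds, note that an element belongs to every certificate if changing its label alone puts $f$ in $\mathcal C$.

**Theorem 5.** *Let $m\ge1$.*

*(a) Closure systems of cost at most $m$ have certificate size at most $\binom{m+2}2$, with equality in some lattice of height at most three.*

*(b) Sublattices of cost at most $m$ have certificate size at most $2m+1$, with equality in the chain of height $2m+1$.*

*Proof.* (a) The upper bound is [2, Theorem 2]. For equality, we observe that the Boolean lower bound of [4] survives truncation of the cube. Order the set $\{1,\dots,m+1\}$ and its subsets of size at most two by reverse inclusion. Let $f$ contain everything except the singletons. Since $\{i,j\}$ separates $\{i\}$ and $\{j\}$, the cost of $f$ exceeds $m$.

If we make $\{i\}$ positive, the result is defined by the $m$ pairs $(\{k\},\emptyset)$ with $k\ne i$. If we make $\{i,j\}$ negative, it is defined by $(\{i,j\},\emptyset)$ and the $m-1$ pairs $(\{k\},\emptyset)$ with $k\ne i,j$. So every certificate contains all of these $m+1+\binom{m+1}2=\binom{m+2}2$ elements.

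(b) Let $f$ be a sublattice of cost greater than $m$, and run AFP-L on it. The final list has at least $m+1$ entries. For $2\le j\le m+1$, choose a witness of (2) for each $i<j$, and let $z_j$ be their join. Then $z_j$ is positive, and $x_i\wedge x_j\le z_j\le x_j$ for every $i<j$. By Lemma 1, no closure system of cost at most $m$ agrees with $f$ on

$$\{x_1,\dots,x_{m+1},\,z_2,\dots,z_{m+1}\}.$$

For equality, take the chain $a_0<\dots<a_{2m+1}$, and let $f$ consist of the elements of odd index. Its cost exceeds $m$ by Lemma 1. Changing the label of any one of $a_0,\dots,a_{2m}$ leaves $m$ maximal runs of negative elements. A run $a_s,\dots,a_e$ is excluded by the single pair $(a_s,a_{e+1})$, and every subset of a chain is closed under join. So each of these $2m+1$ changes gives a sublattice of cost at most $m$. □
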